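\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{{\bf W}}
\newcommand{\clos}{{\rm clos}}

\begin{document}
\title{On the Exact Number of Moments of Bayes Type Estimators\\ with General Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
We determine how many moments of a Bayes type estimator are guaranteed for the symmetric quasi-convex losses of Ibragimov and Has'minskii. The estimator takes values in the closure of a bounded parameter set of dimension $d\geq2$. We assume moment bounds for the derivatives of the quasi-log likelihood up to order four, together with a polynomial type large deviation inequality and a nondegeneracy estimate of exponent $L$. For Lipschitz priors bounded away from zero and losses of growth order $p$, the normalized error has bounded moments of every order $q<2L/(d+p+4)$. A diffusion model shows that this range is optimal. We also find the optimal range for each H\"older class of priors and under Ogihara's condition on the shape of the loss. For merely continuous priors his exponent cannot be improved. Finally, given any sequence tending to zero, we construct a smooth location family with finite Fisher information and a bounded loss for which the mean squared error of the Bayes estimator exceeds that sequence infinitely often.

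\section{Introduction}

The method of Ibragimov and Has'minskii \cite{IH} converts tail estimates for a likelihood ratio field into convergence of moments of estimators. Yoshida \cite{Y11} showed that polynomial tail estimates suffice and can be verified for many stochastic processes. When the limiting information is random, their exponent depends on the probability that the information is nearly degenerate; see Uchida and Yoshida \cite{UY} and Yoshida \cite{Y21}. The Bayes type estimator in these three papers is the quasi-posterior mean.

Ogihara \cite{O} extended this theory to symmetric quasi-convex losses of polynomial growth. His moment theorem has a condition on the shape of the loss, indexed by $\eta\in(0,1)$. Roughly, a sublevel set of inradius $\ell$ must have diameter $O(\ell^{1/\eta})$. Large deviation estimates of exponent $L$ then give moments of order $q<\eta L$, whereas the M-estimator has moments of every order $q<L$. Shape conditions also occur in \cite[Theorem I.5.2]{IH} and in van der Vaart \cite[Theorem 10.8]{V}. More recently, Requadt, Li and Munk \cite{RLM} treated losses that are not translation invariant. Their limit theorems concern weak convergence, for losses locally comparable to a power of the norm. These works do not decide whether the shape of a loss can actually destroy moments.

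We show that it can, and we find the exact threshold. Suppose that $d\geq 2$, that the estimator is confined to the closure of a bounded parameter set, and that the smoothness and nondegeneracy conditions of Section \ref{main} hold. For Lipschitz priors and losses of growth order $p$, the guaranteed moments are precisely those of order
\[
q<L\max\Big\{\eta,\ \frac{2}{d+p+4}\Big\},
\]
where $\eta=0$ means that no shape condition is imposed. For continuous priors the threshold is $\eta L$, and we determine it for all H\"older classes in between. In particular, when our conditions hold for every $L$, any H\"older regularity of the prior makes the shape condition unnecessary, but continuity does not. A further example shows that a shape condition cannot be omitted for regular i.i.d.\ location models.

The exponent $2/(d+p+4)$ has the following explanation. Let the rate of estimation be $\sqrt T$. With probability about $r^{-L}$, the posterior of the local parameter is spread over a ball of radius $r$. Moving the estimate far away then costs about $r^{-d}$ on the small sublevel sets of the loss. The posterior can have an asymmetry of size $r^2/\sqrt T$, and two long, nearly parallel sublevel sets can turn this into a gain of $r^p(r^2/\sqrt T)^2$. When $r^{d+p+4}$ exceeds $T$, the estimate moves towards the boundary of the parameter set. To show that no loss gains more, we prove a perturbed form of Anderson's inequality \cite{A}, using the stability theorem of Figalli, Maggi and Pratelli \cite{FMP}.

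Section \ref{main} states the upper and lower bounds. Section \ref{appl} presents the diffusion and location examples, and Section \ref{proofs} contains the proofs.

\section{Main results}\label{main}

We consider one parameter block, a fixed true value and the rate $\sqrt T$. Let $\Theta\subset\R^d$ be bounded and open, and let $\theta^*\in\Theta$. For $T\geq1$, let $H_T$ be a random field of class $C^4$ on $\Theta$ and continuous on $\clos(\Theta)$. Put $U_T=\sqrt T(\Theta-\theta^*)$ and
\begin{gather*}
Z_T(u)=\exp\{H_T(\theta^*+u/\sqrt T)-H_T(\theta^*)\}\quad(u\in U_T),\\
\Gamma_T=-T^{-1}\partial^2_\theta H_T(\theta^*),\qquad
M_T=T^{-1}\max_{2\leq i\leq4}\sup_{\Theta}|\partial_\theta^iH_T|.
\end{gather*}
Derivatives are measured in operator norm, and $B_r$ is the open ball of radius $r$ about $0$.

For $p\geq0$, let $\W_p$ consist of the functions $w:\R^d\to[0,\infty)$ such that
\begin{enumerate}
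\item $w$ is even, $w(0)=0$, and $w$ is continuous at $0$;
\item $K_c=\{w<c\}$ is convex for all $c>0$ and bounded for small $c$;
\item $w(u)\leq C(1+|u|^p)$ for some $C$.
\end{enumerate}
For $\beta\in[0,1]$, let $\Pi_\beta$ consist of the continuous functions $\pi$ on $\Theta$ with $0<\inf\pi\leq\sup\pi<\infty$ and $|\pi(\theta)-\pi(\theta')|\leq C|\theta-\theta'|^\beta$. The last requirement is void for $\beta=0$.

The M-estimator $\hat\theta_T$ is a measurable maximizer of $H_T$ on $\clos(\Theta)$. A {\bf Bayes type estimator} $\tilde\theta_T$ is a measurable minimizer of
\[
z\mapsto\int_\Theta w(\sqrt T(z-\theta))e^{H_T(\theta)}\pi(\theta)\,d\theta,\qquad z\in\clos(\Theta).
\]
It exists because this convolution is continuous. Our results hold for every choice of minimizer. The restriction $z\in\clos(\Theta)$ is used in the upper bound. The lower bounds also hold for minimizers over $\R^d$, since such a point either minimizes over $\clos(\Theta)$ or lies outside it. Write $\hat u_T=\sqrt T(\hat\theta_T-\theta^*)$ and $\tilde u_T=\sqrt T(\tilde\theta_T-\theta^*)$.

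Let $L>0$. Our assumptions on the random field are as follows.
\begin{description}
\item[{[$B1$]}] There is $D>d+p$ such that, for every $L'<L$,
\[
\sup_{T\geq1}P\Big[\sup_{u\in U_T,\,|u|\geq r}Z_T(u)\geq r^{-D}\Big]=O(r^{-L'})\quad(r\to\infty).
\]
\item[{[$B2$]}] For every $L'<L$, $\ \sup_{T\geq r^6}P[\lambda_{\min}(\Gamma_T)<r^{-2}]=O(r^{-L'})$ as $r\to\infty$.
\item[{[$B3$]}] $\sup_{T\geq1}E[M_T^m]<\infty$ for every $m>0$.
\end{description}
Condition $[B1]$ is the weaker of the two forms of large deviation inequality in \cite{O}. It implies that $\hat u_T$ has bounded moments of every order below $L$. Conditions $[B2]$ and $[B3]$ are of the kind used in \cite{Y11,Y21} to prove such inequalities, except that we also control the fourth derivative. They are not assumed in the moment theorem of \cite{O}.

For the two conditions on the loss we keep the labels of \cite{O}.
\begin{description}
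\item[{[$A5$]}] For each $M>0$ there is $M'$ with $\sup_{|u|\leq M}w(u)\leq\inf_{|u|\geq M'}w(u)$.
\item[{[$C1$-$\eta$]}] For all large $r$, $\ w(u-z)\geq w(u)$ whenever $|u|\leq r^\eta$ and $|z|\geq r$.
\end{description}
Here $0<\eta<1$. By convention, $[C1$-$0]$ imposes no restriction.

For $d\geq2$, $p\geq0$, $\beta\in[0,1]$ and $\eta\in[0,1)$, define
\[
\sigma=\begin{cases}
2\beta/(d+p+2\beta),&p+2\beta\geq1,\\
\eta,&p+2\beta<1,\ d\geq3,\\
\eta\vee\{\beta/(4+2p+\beta)\},&p+2\beta<1,\ d=2,
\end{cases}
\]
and
\begin{equation}\label{exponent}
\chi=\frac{2\beta+(1-p-2\beta)\sigma}{d+1},\qquad
\eta_*=\eta\vee\Big(\frac{2}{d+p+4}\wedge\chi\Big).
\end{equation}
Note that $\chi=\sigma$ if $p+2\beta\geq1$, and that $\chi\leq1/2$ in all cases.

\begin{theorem}\label{upper}
Let $d\geq2$, let $\pi\in\Pi_\beta$, and let $w\in\W_p$ satisfy $[C1$-$\eta]$. Assume $[B1]$--$[B3]$. Then $\tilde u_T-\hat u_T\to0$ in probability as $T\to\infty$. Moreover, for $0<q<\eta_*L$,
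\[
\sup_{T\geq1}E[|\tilde u_T|^q]<\infty\quad\text{and}\quad E[|\tilde u_T-\hat u_T|^q]\to0.
\]
\end{theorem}

This range is optimal for all values of the parameters, including its endpoint.

\begin{theorem}\label{lower}
Let $d\geq2$, $L>0$, $p\geq0$, $\beta\in[0,1]$ and $\eta\in[0,1)$. There exist a statistical model whose log likelihood satisfies $[B1]$--$[B3]$, a prior $\pi\in\Pi_\beta$, and a continuous $w\in\W_p$ satisfying $[A5]$ and $[C1$-$\eta]$, such that
\[
\limsup_{T\to\infty}E[|\tilde u_T|^q]=\infty\quad\text{for every positive }q\geq\eta_*L.
\]
\end{theorem}

\begin{example}\upshape
\begin{enumerate}
\item If $\beta=1$, then $\eta_*=\eta\vee\{2/(d+p+4)\}$.
\item If $\beta=0$, then $\eta_*=\eta$.
\item If $p=\eta=0$ and $\beta<1/2$, then $\eta_*=2\beta/(d+1)$ for $d\geq3$, while $\eta_*=3\beta/(4+\beta)$ for $d=2$.
\end{enumerate}
\end{example}

In dimension one, every $w\in\W_p$ satisfies $[C1$-$\eta]$ for all $\eta<1$, and the proof of Theorem \ref{upper} gives every $q<L$.

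\begin{corollary}\label{all}
Let $d\geq2$. Assume $[B3]$, and assume $[B1]$ and $[B2]$ for every $L$. If $\pi\in\Pi_\beta$ for some $\beta>0$, then $E[|\tilde u_T-\hat u_T|^q]\to0$ for all $w\in\W_p$ and $q>0$. If only $\pi\in\Pi_0$, all moments of $|\tilde u_T|$ of positive order can be unbounded, even for a bounded loss satisfying $[A5]$.
\end{corollary}

Theorem 2 of \cite{O} uses a stronger large deviation inequality than $[B1]$. Under $[C1$-$\eta]$, it gives the moments of order $1<q<\eta(L_1\wedge L_2)$ from the estimates
\begin{equation}\label{ogi}
P\Big[\inf_{|u|\leq R}\log Z_T(u)\leq-r\Big]\leq\frac{C_R}{r^{L_1}},\qquad
P\Big[\sup_{|u|\geq r}Z_T(u)\geq e^{-r}\Big]\leq\frac{C}{r^{L_2}},
\end{equation}
assumed for all $R,r>0$ uniformly in $T$, with $u\in U_T$. The factor $\eta$ is optimal in that formulation as well.

\begin{theorem}\label{literal}
Let $d\geq2$, $L>0$ and $\eta\in(0,1)$. There exist a statistical model, $\pi\in\Pi_0$, and $w\in\W_0$ satisfying $[C1$-$\eta]$, such that \eqref{ogi} holds for all $L_1>0$ and $0<L_2<L$, but $\limsup_{T\to\infty}E[|\tilde u_T|^{\eta L}]=\infty$.
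\end{theorem}

\section{Applications to diffusion processes and location families}\label{appl}

In this section $d\geq2$ and $\Theta=(-1,1)^d$. Let $W$ be a $(d+1)$-dimensional standard Wiener process, and let $\zeta\in(0,1]$ be an independent random variable. Fix $\iota\in\{0,1\}$. We observe $\zeta$ and the process
\[
dX_t=a(\theta)\,dt+dW_t,\qquad X_0=0,\quad 0\leq t\leq T,
\]
where
\[
a(\theta)=(\zeta\theta_1+\iota\theta_1^2,\ \zeta\theta_2,\ldots,\zeta\theta_d,\ \iota\theta_1^2).
\]
The log likelihood is the polynomial $H_T(\theta)=a(\theta)\cdot X_T-T|a(\theta)|^2/2$, and we take $\theta^*=0$. Theorem \ref{lower} follows from the next result by a choice of the law of $\zeta$.

\begin{theorem}\label{diffusion}
Let $p\geq0$, $\beta\in[0,1]$ and $\eta\in[0,1)$. Take $\iota=1$ if $\eta_*<\chi$, and $\iota=0$ otherwise. There exist $T_j\uparrow\infty$, a prior $\pi\in\Pi_\beta$, a continuous $w\in\W_p$ satisfying $[A5]$ and $[C1$-$\eta]$, and $C>0$ such that, with $r_j=T_j^{\eta_*/2}\log T_j$,
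\[
P[|\tilde\theta_{T_j}|\geq1/2]\geq C^{-1}P[1/2\leq\zeta r_j\leq1]
\]
for all large $j$. If $\iota=1$, the prior is uniform.
\end{theorem}

Moments can also fail when the information is deterministic. Consider $n$ independent observations with density $f(\cdot-\theta)$, and let $\tilde\theta_n$ be a Bayes estimator for the uniform prior on $\Theta$ and the loss $w(\sqrt n(z-\theta))$.

\begin{theorem}\label{location}
Let $d\geq2$ and $0<\delta_n\to0$. There exist a $C^\infty$ density $f$ on $\R^d$ with finite Fisher information and finite moments of all orders, a continuous $w\in\W_0$ satisfying $[A5]$, and $n_j\uparrow\infty$ such that, for every $\theta^*\in\Theta$,
\[
P_{\theta^*}\big[|\tilde\theta_{n_j}-\theta^*|\geq(1+\theta_2^*)/2\big]\geq\delta_{n_j}\quad\text{for all large }j.
\]
\end{theorem}

Thus no rate can be guaranteed for the mean squared error of $\tilde\theta_n$, although that of the recentred sample mean is $O(1/n)$. In particular, the shape condition in \cite[Theorem I.5.2]{IH} cannot be replaced by $[A5]$. The density that we construct has zeros, and this model is outside the setting of Theorem \ref{upper}.

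\section{Proofs}\label{proofs}

We write $C$ for positive constants that may change, $|S|$ for the volume of a set, and $\gamma$ for the standard Gaussian measure on $\R^d$. We use three results from convex geometry.
\begin{itemize}
\item Anderson's inequality \cite{A}: if $K=-K$ is convex and $f\geq0$ is even, integrable and quasi-concave, then $\int_{K+z}f\leq\int_Kf$.
\item The Pr\'ekopa--Leindler inequality \cite{P}: if nonnegative measurable functions satisfy $\sqrt{f_1(x)f_2(y)}\leq f((x+y)/2)$ for all $x,y$, then $\int f_1\int f_2\leq(\int f)^2$.
\item Stability of the Brunn--Minkowski inequality \cite{FMP}: if bounded convex sets $S,S'\subset\R^n$ have the same positive volume and $|(S+S')/2|\leq(1+\delta)|S|$, then $|S\triangle(S'+b)|\leq C(n)\sqrt\delta\,|S|$ for some $b\in\R^n$.
\end{itemize}

The first lemma bounds the gain from translating a symmetric convex set. Its proof uses two known devices: the lifting of functions to convex bodies, as in \cite{RS}, and the use of strong log-concavity in the Pr\'ekopa--Leindler inequality, as in \cite{M}.

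\begin{lemma}\label{anderson}
Let $0<\lambda\leq1$, and let $K=-K$ be a convex set containing $B_\lambda$. Let $g=g_1+g_2$ be measurable, where $g_1$ is $\kappa$-Lipschitz on $\R^d$, $g_1(0)=1$ and $|g_2|\leq\omega$. Then, for every $z$,
\[
\int_{K+z}g\,d\gamma-\int_Kg\,d\gamma\leq C(d)\big\{\kappa^2+\min(\omega,\omega^2/\lambda^2)\big\}\gamma(K).
\]
\end{lemma}

\begin{proof}
Put $k(x)=(1-|x|^2)_+$, $F_z=k1_{K+z}$ and $I=\int F_0$. Anderson's inequality gives $\int F_z=(1-\delta)I$ with $0\leq\delta\leq1$. We claim that
\begin{equation}\label{cap}
\Big|\int(g-1)(F_z-F_0)\Big|\leq C(\kappa+\omega/\lambda)\sqrt\delta\,I.
\end{equation}
The left side is at most $2(\kappa+\omega)I$, so we may assume that $\delta$ is smaller than a constant depending on $d$.

The sets $S_z=\{(x,y):0<y<F_z(x)\}$ are convex, $|S_z|=|S_{-z}|$, and $(S_z+S_{-z})/2\subset S_0$. By stability there is $b\in\R^{d+1}$ for which $(S_z-b/2)\cap(S_{-z}+b/2)$ has volume at least $(1-C\sqrt\delta)I$. This intersection lies in $S_0$. Integrating out the last coordinate, we obtain $x_0\in\R^d$ with
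\begin{equation}\label{stab}
\|F_z-F_0(\cdot-x_0)\|_1\leq C\sqrt\delta\,I.
\end{equation}

To bound $x_0$, let $m$ be the barycentre of $F_z$. For $x,y\in B_1$,
\[
\sqrt{k(x)k(y)}\leq k\Big(\frac{x+y}2\Big)-\frac{|x-y|^2}4\leq k\Big(\frac{x+y}2\Big)e^{-|x-y|^2/4}.
\]
Hence the Pr\'ekopa--Leindler inequality applies to $f_1(x)=F_z(x)e^{2m\cdot x}$, $f_2(y)=f_1(-y)$ and $f=e^{|m|^2}F_0$. Together with Jensen's inequality, it gives
\[
(1-\delta)Ie^{2|m|^2}\leq\int f_1\leq Ie^{|m|^2},
\]
so $|m|\leq C\sqrt\delta$. Comparing first moments in \eqref{stab} gives $|x_0|\leq|m|+C(1+|x_0|)\sqrt\delta$. Therefore $|x_0|\leq C\sqrt\delta\leq1$.

The function $F_0$ is concave on $K\cap B_1\supset B_\lambda$. If $h=2|x_0|/\lambda<1$, then both $F_0(x)$ and $F_0(x-x_0)$ are at least $(1-h)F_0(x/(1-h))$, whose integral is $(1-h)^{d+1}I$. Thus $\|F_0-F_0(\cdot-x_0)\|_1\leq ChI$, and this is trivial for $h\geq1$. By \eqref{stab}, $\|F_z-F_0\|_1\leq C\sqrt\delta\,I/\lambda$, which proves the part of \eqref{cap} involving $g_2$. The other part is at most
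\[
2\kappa\|F_z-F_0(\cdot-x_0)\|_1+\kappa|x_0|I\leq C\kappa\sqrt\delta\,I.
\]
This proves \eqref{cap}, and consequently
\[
\int g(F_z-F_0)\leq\{-\delta+C(\kappa+\omega/\lambda)\sqrt\delta\}I\leq C(\kappa+\omega/\lambda)^2I.
\]

Apply this to $g(t\,\cdot)$, $K/t$ and $z/t$, with $t\kappa$ and $\lambda/(1+t)$ in place of $\kappa$ and $\lambda$. For $k_t(x)=(t^2-|x|^2)_+$ we obtain
\[
\int g(1_{K+z}-1_K)k_t\leq C(1+t)^2(\kappa+\omega/\lambda)^2\int_Kk_t.
\]
Integrate against $te^{-t^2/2}dt$ and use $\int_0^\infty k_t(x)te^{-t^2/2}dt=2e^{-|x|^2/2}$. The difference in the lemma is then at most $C(\kappa+\omega/\lambda)^2\int_K(1+|x|^2)d\gamma$. Polar coordinates give $\int_K|x|^2d\gamma\leq d\cdot\gamma(K)$, since $K$ meets each ray from $0$ in an initial segment. This proves the bound with $\omega^2/\lambda^2$.

For the bound with $\omega$, apply this result to $g_1$ alone. By Anderson's inequality, $g_2$ contributes at most $2\omega\gamma(K)$.
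\end{proof}

\begin{lemma}\label{tail}
Under the assumptions of Theorem \ref{upper}, if $0<\eta'<\eta_*$ and $0<L'<L$, then $\sup_TP[|\tilde u_T|\geq t]=O(t^{-\eta'L'})$ as $t\to\infty$.
\end{lemma}

\begin{proof}
We may assume that $t$ is large and $t\leq{\rm diam}(\Theta)\sqrt T$. Put $r=t^{\eta'}$ and $\rho=t^\epsilon$, where the constant $\epsilon\in(0,\eta_*-\eta')$ will be taken sufficiently small. Apply $[B1]$ at the radii $2^kr$, $k\geq0$, and use $[B3]$. Outside an event of probability $O(r^{-L'})$, we have
\begin{equation}\label{good}
Z_T(u)\leq(2/|u|)^D\quad(|u|\geq r),\qquad M_T\leq\rho.
\end{equation}
If $\eta_*>\eta$, then $\eta'<\eta_*\leq1/3$ and $r^6\leq T$. In that case $[B2]$ allows us to assume also that $\lambda_{\min}(\Gamma_T)\geq r^{-2}$. We show that these properties imply $|\tilde u_T|<t$.

By \eqref{good}, $|\hat u_T|\leq r$, so $\hat\theta_T$ is close to $\theta^*$ and interior to $\Theta$. On $U_T-\hat u_T$ define
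\begin{equation}\label{mu}
V(v)=\log\frac{Z_T(\hat u_T)}{Z_T(\hat u_T+v)},\qquad
\mu(dv)=e^{-V(v)}\frac{\pi(\hat\theta_T+v/\sqrt T)}{\pi(\hat\theta_T)}\,dv,
\end{equation}
and let $\psi(z)=\int w(v-z)\mu(dv)$. Then $V\geq0$, $V(0)=0$, $\partial V(0)=0$ and $\psi(\tilde u_T-\hat u_T)\leq\psi(0)$. It suffices to prove $\psi(z)>\psi(0)$ for $|z|\geq t/2$.

\smallskip\noindent
{\it Step 1: the relevant sublevel sets.}
This step follows the comparison in \cite{IH,O}. Let $\mu_0$ be the restriction of $\mu$ to $B_{2r\rho}\subset B_{t/8}$. Since $e^{-V(v)}\leq(4/|v|)^D$ for $|v|\geq2r$,
\begin{equation}\label{layer}
\psi(z)-\psi(0)\geq\int_0^\infty\{\mu_0(K_c)-\mu_0(K_c+z)\}\,dc-Cr^{d+p-D}.
\end{equation}
Fix $c_0>0$ with $K_{c_0}$ bounded. For $c\leq c_0$ we have $\mu_0(K_c+z)=0$. Also $B_{\rho^{-1/2}}\subset K_{c_0/2}$, and $V\leq1/2$ on this ball. Hence the levels $c\leq c_0$ contribute at least $C^{-1}\rho^{-d/2}$.

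For $c>c_0$, the inradius $\ell(c)$ of $K_c$ is bounded away from zero. If $\ell(c)\geq2r\rho$, the integrand is nonnegative. If $\eta>0$ and $\ell(c)<(t/8)^\eta$, there is $u\notin K_c$ with $|u|\leq(t/8)^\eta$. Then $[C1$-$\eta]$ gives $K_c\subset B_{t/4}$, and the integrand is again nonnegative. So it can be negative only if
\begin{equation}\label{range}
C^{-1}t^\eta\leq\ell(c)<2r\rho.
\end{equation}
If $\eta_*=\eta$, this range is empty, and the right side of \eqref{layer} is positive for small $\epsilon$. From now on $\eta_*>\eta$, so that $\eta'<2/(d+p+4)$ and $\eta'<\chi$.

\smallskip\noindent
{\it Step 2: comparison with a Gaussian measure.}
On $B_{2r\rho}$ we have $|\partial^2V-\Gamma_T|\leq3r\rho^2/\sqrt T\leq r^{-2}/4$. Let $A=\partial^2V(0)$ and $|v|_A=|A^{1/2}v|$. Then
\[
|v|/(2r)\leq|v|_A\leq\sqrt\rho\,|v|\quad(v\in\R^d),\qquad V(v)\geq|v|_A^2/4\quad(v\in B_{2r\rho}).
\]
Let $V_3$ be the cubic term of the Taylor expansion of $V$ at $0$. The function $V$ is defined on $B_{2\delta\sqrt T}$ for a fixed $\delta>0$. Since $V(\pm hv)\geq0$, Taylor's formula gives
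\[
|V_3(v)|\leq\frac{|v|_A^2}{2h}+\frac{h\rho|v|^4}{T}\qquad(0<h|v|\leq\delta\sqrt T).
\]
The value $h=\delta\sqrt{T/\rho}\,|v|_A/|v|^2$ is admissible for every $v\neq0$, and yields
\[
|V_3(v)|\leq C\sqrt{\rho/T}\,r^2|v|_A^3.
\]
On the unit ball, the gradient of a cubic form is bounded by a constant times the supremum of the form. The gradient of the Taylor remainder of $V$ is at most $\rho|v|^3/T$. It follows that $|x|^2/2-V(A^{-1/2}x)$ is Lipschitz on $B_\rho$ with constant
\[
C(\rho^{5/2}r^2/\sqrt T+\rho^4r^4/T)\leq C\rho^4r^2/t.
\]
In particular, its absolute value is at most $1$ there.

On $A^{-1/2}B_\rho$, write $\mu_0(dv)=g(A^{1/2}v)e^{-|v|_A^2/2}dv$, so that $g(0)=1$. Let $s\in[C^{-1},t]$. Using $y^\beta\leq s^\beta(1+y/s)$ for the prior, we find $|g(x)-g(x')|\leq\kappa|x-x'|+\omega$ on $B_\rho$, where
\[
\omega=C(s/t)^\beta,\qquad\kappa=C\rho^4r^2/t+C(r/s)(s/t)^\beta.
\]
The function $x\mapsto\inf_{x'\in B_\rho}\{g(x')+\kappa|x-x'|\}$ is $\kappa$-Lipschitz on $\R^d$, and lies between $g-\omega$ and $g$ on $B_\rho$. Adding a constant gives $g_1$ with $g_1(0)=1$ and $|g-g_1|\leq\omega$ on $B_\rho$. Extend $g$ by $g_1$ outside $B_\rho$. By the Gaussian tail bound and $V\geq|v|_A^2/4$, the signed measure $g(A^{1/2}v)e^{-|v|_A^2/2}dv$ differs from $\mu_0$ in total variation by $O(t^{-m})$ for every $m$.

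\smallskip\noindent
{\it Step 3: summation over the levels.}
Divide \eqref{range} into $O(\log t)$ classes $\ell\leq\ell(c)<2\ell$. In one class $c\leq C\ell^p$, because $K_c$ omits a point of $B_{2\ell}$. Moreover, $K_c$ lies in a slab of width $4\ell$, so $\int_{K_c}e^{-|v|_A^2/2}dv\leq C\ell r^{d-1}$. Apply Lemma \ref{anderson} to $A^{1/2}K_c$ with $\lambda=\ell/(2r\rho)$. The class contributes at least $-C\rho^8J-O(t^{-1})$ to \eqref{layer}, where
\[
J=\ell^{p+1}r^{d-1}\bigg[\frac{r^4}{t^2}+\frac{r^2}{s^2}\Big(\frac st\Big)^{2\beta}
+\min\Big\{\Big(\frac st\Big)^\beta,\frac{r^2}{\ell^2}\Big(\frac st\Big)^{2\beta}\Big\}\bigg].
\]
The first term of $J$ is at most $C\rho^{p+1}t^{(d+p+4)\eta'-2}$. We choose $s$ separately for each class so that the other two are at most $C\rho^{p+1}t^{\eta'-\chi}$.

With $s=\ell$, each of these two terms is at most
\[
\ell^{p+2\beta-1}r^{d+1}t^{-2\beta}=(\ell/t^\sigma)^{p+2\beta-1}t^{(d+1)(\eta'-\chi)}.
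\]
This suffices if $p+2\beta\geq1$, since then $\sigma=\chi$ and $\ell/t^\sigma\leq2\rho$. It also suffices if $p+2\beta<1$ and either $\sigma=\eta$ or $\ell\geq t^\sigma$.

In the remaining case $d=2$, $\sigma=\beta/(4+2p+\beta)$, $\chi=(p+3)\sigma$ and $\ell<t^\sigma$. Take $s=t^\sigma$. The second term is at most $t^{3(\eta'-\chi)}$, and the third is at most $t^{(p+1+\beta)\sigma+\eta'-\beta}=t^{\eta'-\chi}$.

Thus, for some $\alpha>0$ independent of $\epsilon$,
\[
\psi(z)-\psi(0)\geq C^{-1}\rho^{-d/2}-C\rho^{p+9}t^{-\alpha}\log t.
\]
This is positive for small $\epsilon$ and large $t$.
\end{proof}

\noindent
{\bf Proof of Theorem \ref{upper}.}
Lemma \ref{tail} and $[B1]$ give bounded moments of $\tilde u_T$ and $\hat u_T$ of every order below $\eta_*L$. It remains to prove convergence in probability, for which we use the classical truncation of the loss (cf.\ \cite{LC}).

Fix $N$. Consider the event on which $M_T\leq N$, $\lambda_{\min}(\Gamma_T)\geq1/N$, and the first inequality of \eqref{good} holds with $r=T^{1/8}$. The lower limit of its probability is close to $1$ if $N$ is large. By compactness, it suffices to prove $\tilde u_T-\hat u_T\to0$ along any sequence of sample points of these events for which $T\to\infty$ and $\Gamma_T$ converges to some $A$.

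With the notation \eqref{mu}, $\partial^2V\to A$ uniformly on $B_{2r}$. The density of $\mu$ is therefore bounded by $C(1+|v|)^{-D}$ and converges pointwise to that of $\mu_\infty(dv)=e^{-|v|_A^2/2}dv$. Hence $\mu\to\mu_\infty$ in total variation, and $\psi(0)\to\int w\,d\mu_\infty$.

For $0<c\leq c_0$, the function $z\mapsto\mu_\infty(K_c+z)$ is positive, even, log-concave and real analytic, and it vanishes at infinity. So $0$ is its only maximizer. Combining this with Anderson's inequality at the other levels, for each $\epsilon>0$ we find $\delta>0$ such that
\[
\inf_{|z|\geq\epsilon}\int(w\wedge m)(v-z)\,\mu_\infty(dv)\geq\int(w\wedge m)\,d\mu_\infty+\delta\qquad(m\geq c_0).
\]
The left side is at most $\liminf\inf_{|z|\geq\epsilon}\psi(z)$. Letting $m\to\infty$, we see that $\inf_{|z|\geq\epsilon}\psi(z)>\psi(0)$ eventually, and hence $|\tilde u_T-\hat u_T|<\epsilon$.
\qed

\medskip
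We turn to the lower bounds, with $\Theta=(-1,1)^d$. All of them use the following loss. Fix smooth even functions $h_1,h_2:\R\to[0,1]$, nondecreasing on $[0,\infty)$, with $h_i=0$ on $[0,2i-1]$ and $h_i=1$ on $[2i,\infty)$. Let $T_j,\ell_j,\tau_j$ and $R_j=2\sqrt{dT_j}$ satisfy
\begin{equation}\label{scales}
1\leq\ell_j\leq R_j\leq\ell_{j+1}/4,\qquad0<\tau_j\leq1/(20d),\qquad\tau_j\to0.
\end{equation}
Define the norms
\[
N_{j,1}(u)=\frac{|u_1|}{\ell_j}\vee\frac{|u|}{R_j},\qquad
N_{j,2}(u)=\Big|\frac{u_1}{\ell_j}+\frac{\tau_ju_2}{\sqrt{T_j}}\Big|\vee\frac{|u|}{R_j},
\]
and put
\begin{equation}\label{loss}
w(u)=\sum_{j\geq1}2^{-j}\ell_j^p\{h_1(N_{j,1}(u))+h_2(N_{j,2}(u))\}.
\end{equation}

\begin{lemma}\label{class}
The loss \eqref{loss} is continuous, belongs to $\W_p$ and satisfies $[A5]$. It satisfies $[C1$-$\eta]$ if $\ell_j\geq(8R_j)^\eta$ for all $j$.
\end{lemma}

\begin{proof}
We have $N_{j,1}(u)\leq|u|/\ell_j$ and $N_{j,2}\leq\frac32N_{j,1}$. Thus both terms of index $j$ vanish for $|u|\leq\ell_j$, and both are maximal for $|u|\geq4R_j$. This gives continuity, $w(u)\leq2|u|^p$ for $u\neq0$, and $[A5]$.

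Order the terms as $(1,1),(1,2),(2,1),\ldots$. The same inequalities show that a term can be positive only where all preceding terms are maximal. Hence each $K_c$ is either $\R^d$ or an open ball of one of the norms, and it is a ball of $N_{1,1}$ for small $c$. So $w\in\W_p$.

Finally, let $\eta>0$, $|u|\leq r^\eta\leq r/2$ and $|z|\geq r$. If a term of index $j$ is positive at $u$, then $r^\eta>\ell_j$. Hence $|u-z|\geq r/2\geq4R_j$, and that term is maximal at $u-z$.
\end{proof}

For a slightly asymmetric posterior, the windows $h_1$ and $h_2$ have different optimal centres. The estimate can separate the two centres only by moving in the second coordinate.

\begin{lemma}\label{escape}
Let $\mu_j$ be probability measures on $\Theta$ under which $\theta_1$ and $\theta_2$ are independent. Let $0<\lambda_j\leq1$, $C^{-1}\leq c_j\leq C$ and $\limsup|m_j|<1$. Assume the following.
\begin{enumerate}
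\item[(a)] $\sup_z\mu_j[\sqrt{T_j}|\theta-z|\leq1]=o(2^{-j}T_{j-1}^{-(d+p)/2}\ell_j^p\lambda_j^3\tau_j^2)$.
\item[(b)] The law $\nu_j$ of $x=\sqrt{T_j}(\theta_1-m_j)/\ell_j$ is within $o(\lambda_j^3\tau_j)$ in total variation of
\[
c_j\lambda_je^{-\lambda_j^2x^2/2}\{1+\lambda_j^2\tau_jg_j(x)\}\,dx.
\]
The functions $g_j(x)e^{-\lambda_j^2x^2/2}$ are uniformly bounded, and the $g_j$ are uniformly Lipschitz on $[-5,5]$.
\item[(c)] The function $\bar g_j(y)=\{g_j(y)-g_j(-y)\}/(2y)$ satisfies $\bar g_j(y)-\bar g_j(y')\geq3$ for $y\in[1,2]$ and $y'\in[3,4]$.
\end{enumerate}
If $z^j$ minimizes $\int w(\sqrt{T_j}(z-\theta))\mu_j(d\theta)$ over $z\in[-1,1]^d$, then $z^j_2\to-1$.
\end{lemma}

\begin{proof}
We omit the index $j$ where possible. Put
\[
\Phi_i(t)=\int h_i(t-x)\nu(dx),\qquad G_i(s)=\frac{\Phi_i(\tau s)-\Phi_i(0)}{c\lambda^3\tau^2}.
\]
Since $\sqrt T|z-\theta|\leq R_j$, the terms of \eqref{loss} of index greater than $j$ vanish, and $|u|/R_j$ has no effect on the terms of index $j$. The sum of the earlier terms is at most $2R_{j-1}^p$ and is constant outside $B_{4R_{j-1}}$. Cover this ball by $CR_{j-1}^d$ unit balls and use (a). After division by $2^{-j}\ell^pc\lambda^3\tau^2$ and subtraction of a constant, the function to be minimized becomes
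\begin{equation}\label{risk}
G_1(s)+\int G_2(s+z_2-\theta_2)\,\mu_j(d\theta)+o(1),\qquad s=\frac{\sqrt T(z_1-m)}{\ell\tau},
\end{equation}
uniformly in $z$. The admissible range of $s$ eventually contains any given bounded interval.

The Gaussian term in (b) contributes
\[
2c\lambda\int_0^\infty h_i'(y)e^{-\lambda^2(t^2+y^2)/2}\sinh(\lambda^2ty)\,dy
\]
to $\Phi_i'(t)$. This has the sign of $t$, and its absolute value is at least $C^{-1}\lambda^3|t|$ for $|t|\leq1$. The $L^1$ and supremum norms of $h_i(t-\cdot)-h_i$ are at most $C(|t|\wedge1)$. So the rest of $\nu$ changes $\Phi_i(t)-\Phi_i(0)$ by at most $C\lambda^3\tau(|t|\wedge1)$. Therefore
\[
G_i(s)\geq C^{-1}(|s|\wedge\tau^{-1})^2-C(|s|\wedge\tau^{-1}).
\]

For bounded $s$, the same derivative formula and (b) give, uniformly,
\[
G_i'(s)=2\int_0^\infty h_i'(y)ye^{-\lambda^2y^2/2}\{s-\bar g(y)\}\,dy+o(1)=2A_i(s-t_i)+o(1).
\]
Here $C^{-1}\leq A_i\leq C$, and $t_i$ is a weighted average of $\bar g$ over $[2i-1,2i]$. The $t_i$ are bounded, and $t_1-t_2\geq3$ by (c). In particular, \eqref{risk} is bounded at $s=0$, and the lower bound for $G_i$ shows that the minimizing $s$ stays bounded.

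Let $\bar\theta_2=\int\theta_2\,d\mu_j$. For bounded $s$, \eqref{risk} equals
\[
A_1(s-t_1)^2+A_2(s+z_2-\bar\theta_2-t_2)^2+o(1)
\]
up to a constant. The minimum of the quadratic part over $s$ is attained at a bounded point and equals
\[
\frac{A_1A_2}{A_1+A_2}(z_2-\bar\theta_2+t_1-t_2)^2.
\]
Its derivative in $z_2$ is at least $C^{-1}$ on $[-1,1]$, which proves the lemma.
\end{proof}

\noindent
{\bf Proof of Theorem \ref{diffusion}.}
Let $\xi=W_T/\sqrt T$. Since $|a(\theta)|^2\geq\zeta^2|\theta|^2/2$ and $\sqrt Ta\cdot\xi\leq|\xi|^2+T|a|^2/4$,
\begin{equation}\label{dom}
\log Z_T(u)\leq|\xi|^2-\zeta^2|u|^2/8.
\end{equation}
Put $r=T^{\eta_*/2}\log T$. In each case below we define $\ell$ and $\tau$ as functions of $T$ so that, for large $T$,
\begin{equation}\label{needs}
T^{\eta/2}\log T\leq\ell\leq r,\qquad\tau\to0,\qquad\ell^p(\ell/r)^3\tau^2\geq r^{-d}\log T.
\end{equation}
A subscript $j$ denotes evaluation at $T_j$. Choose $T_j$ increasing so fast that \eqref{scales} holds, $\ell_j\geq(8R_j)^\eta$, and $\log T_j\geq4^jT_{j-1}^{(d+p)/2}$. By Lemma \ref{class}, the loss \eqref{loss} has the required properties.

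We shall define events $E_j\subset\{1/2\leq\zeta r_j\leq1\}$ whose conditional probability given any such $\zeta$ is at least $C^{-1}$. We check the assumptions of Lemma \ref{escape} for the posteriors at arbitrary sample points of $E_j$, with
\[
\lambda=\zeta\ell,\qquad m=\xi_1/(\zeta\sqrt T).
\]
It then follows that $|\tilde\theta_{T_j}|\geq1/2$ on $E_j$ for all large $j$.

In both cases $\xi$ is bounded on $E_j$ and $\pi$ depends only on $\theta_1$. Hence $m\to0$, and the posterior is a product measure. Under it, $u_2,\ldots,u_d$ are truncated normal variables of scale $1/\zeta\asymp r$. The densities computed below show that $u_1$ has density at most $C/r$. So $u$ has density at most $Cr^{-d}$, and (a) follows from \eqref{needs}. It remains to check \eqref{needs}, (b) and (c).

\smallskip\noindent
{\it The case $\iota=1$.}
Here $2/(d+p+4)\leq\eta_*<\chi\leq1/2$. Take $\pi=1$, $\ell=r$ and $\tau=r^2/\sqrt T$, so that \eqref{needs} holds. Let $E_j=\{1/2\leq\zeta r\leq1,\ |\xi|\leq1\}$. On $|y|<\sqrt T/r$, the posterior density of $y=u_1/r$ is proportional to
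\[
f_\tau(y)=\exp\{\xi_1\lambda y-\lambda^2y^2/2+\tau Q(y)-\tau^2y^4\},
\]
where $Q(y)=(\xi_1+\xi_{d+1})y^2-\lambda y^3$. The computation leading to \eqref{dom} gives $f_\tau(y)\leq e^{1-y^2/32}$ for all real $\tau$ and $y$. Taylor's formula in $\tau$ therefore gives $\|f_\tau-f_0(1+\tau Q)\|_1\leq C\tau^2$. The truncation also costs $O(\tau^2)$, as $\sqrt T/r\geq1/\tau$. Thus (b) holds with $g(x)=\lambda^{-2}Q(x+\xi_1/\lambda)$. Since $\bar g(y)$ is a constant minus $y^2/\lambda$, (c) holds too.

\smallskip\noindent
{\it The case $\iota=0$.}
Here $\eta_*=\eta\vee\chi$. Let $\sigma'=\eta_*$ if $p+2\beta\geq1$, and $\sigma'=\sigma\wedge\eta_*$ otherwise. Then $\eta\leq\sigma'\leq\eta_*$, and
\begin{equation}\label{alg}
(3-d)\eta_*\leq(p+3)\sigma',\qquad 2\beta+(1-p-2\beta)\sigma'\leq(d+1)\eta_*.
\end{equation}
The first inequality is clear if $d\geq3$ or $\sigma'=\eta_*$. Otherwise $d=2$, $\eta_*=\chi$ and $\sigma'=\sigma\geq\beta/(4+2p+\beta)$, and this last inequality is equivalent to $\chi\leq(p+3)\sigma$. The second inequality of \eqref{alg} follows from \eqref{exponent}, because $(1-p-2\beta)(\sigma'-\sigma)\leq0$.

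Define
\[
\ell=T^{\sigma'/2}\log T,\qquad\tau^2=\ell^{-p-3}r^{3-d}\log T,\qquad\omega=20(\ell/r)^2\tau.
\]
By \eqref{alg}, both $\tau^2$ and $\omega^2(\sqrt T/\ell)^{2\beta}$ are $O(1/\log T)$. In particular, \eqref{needs} holds. Let $\varphi(y)=\sin((y-1)_+)$ and
\[
\pi(\theta)=1+\sum_{j\geq1}\omega_j\varphi(\sqrt{T_j}\theta_1/\ell_j).
\]
Put $N=d+p+4$ and $\epsilon_j=\min_{i<j}\ell_i/\sqrt{T_i}$. In choosing $T_j$, we also require that $r_j$ increases, $r_j<\sqrt{T_j}$, and
\[
\omega_j(\sqrt{T_j}/\ell_j)^\beta\leq4^{-j},\qquad
\omega_j\leq4^{-j}r_{j-1}^{-N},\qquad
\epsilon_j\sqrt{T_j}/r_j\geq\log T_j,
\]
the last two for $j\geq2$. Since $|\varphi(y)-\varphi(y')|\leq2|y-y'|^\beta$, we have $\pi\in\Pi_\beta$.

Let $E_j$ be the event
\[
1/2\leq\zeta r\leq1,\quad6\leq\xi_1\leq20,\quad\cos(\xi_1/\lambda-1)\geq1/2,\quad\max_{2\leq i\leq d}|\xi_i|\leq1.
\]
As $\lambda\leq1$, the cosine condition holds on at least one sixth of $[6,20]$. This gives the required conditional probability.

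With $x=u_1/\ell-\xi_1/\lambda$, the posterior density of $x$ is proportional to $e^{-\lambda^2x^2/2}\pi$ on $\{|\theta_1|<1\}$. The terms of $\pi$ of index less than $j$ vanish on $\{|\theta_1|<\epsilon_j\}$, and the complement of this set has normalized Gaussian mass $O(r^{-N})$. The terms of index greater than $j$ have sum $O(r^{-N})$. Since $\lambda^3\tau\geq C^{-1}r^{-3-(d+p)/2}$, these errors are $o(\lambda^3\tau)$. Thus (b) holds with
\[
g(x)=20(\zeta r)^{-2}\varphi(x+\xi_1/\lambda).
\]
For $0<y\leq4$ we have $\bar g(y)=20(\zeta r)^{-2}\cos(\xi_1/\lambda-1)\sin y/y$. Finally,
\begin{equation}\label{sine}
\frac{\sin y}y-\frac{\sin y'}{y'}\geq\frac{\sin2}2-\frac{\sin3}3>0.4\qquad(y\in[1,2],\ y'\in[3,4]),
\end{equation}
which gives (c).
\qed

\medskip\noindent
{\bf Proof of Theorem \ref{lower} and Corollary \ref{all}.}
Use the model of Theorem \ref{diffusion}, and suppose that $P[\zeta\leq x]=O(x^{L'})$ as $x\to0$ for every $L'<L$. If $|\xi|\leq\log r$ and $\zeta\geq5r^{-1}\log r$, then \eqref{dom} gives $\sup_{|u|\geq r}\log Z_T(u)\leq-2(\log r)^2$. Hence $[B1]$ holds for every $D$. Conditions $[B2]$ and $[B3]$ follow from
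\[
\lambda_{\min}(\Gamma_T)\geq\zeta^2-3|\xi|/\sqrt T,\qquad M_T\leq C(1+|\xi|).
\]
Give $\zeta$ a density proportional to $x^{L-1}(1+|\log x|)^{L+1}$ on $(0,1]$. Theorem \ref{diffusion} yields
\[
E[|\tilde u_{T_j}|^q]\geq C^{-1}T_j^{q/2}r_j^{-L}(\log r_j)^{L+1}\to\infty
\]
for every positive $q\geq\eta_*L$. This proves Theorem \ref{lower}.

The first assertion of the corollary follows from Theorem \ref{upper}, because $\eta_*>0$ when $\beta>0$. For the second, take $p=\beta=\eta=0$ and $\zeta=e^{-|G|}$ with $G$ standard normal. Then $[B1]$--$[B3]$ hold for every $L$, while $r_j=\log T_j$ and $P[1/2\leq\zeta r_j\leq1]=T_j^{-o(1)}$.
\qed

\medskip\noindent
{\bf Proof of Theorem \ref{literal}.}
Take $p=\beta=0$, so that $\eta_*=\eta$. Keep $w$, $\pi$, $T_j$, $N$ and the definition of $E_j$ from the case $\iota=0$, and the law of $\zeta$ from Theorem \ref{lower}. We now observe $\zeta$ and $\zeta\sqrt T\theta+\xi$, with $\theta^*=0$. Given $\zeta$, the $d$ coordinates of $\xi$ are independent with density proportional to $e^{-v(x)}$, where $v(x)=x^2/2+\zeta^N\cosh x$.

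This density is within $O(\zeta^N)$ of the standard normal density in $L^1$. Uniformly in $\zeta$, it is bounded above by a multiple of that density and bounded below on compact sets. Hence the proof of Theorem \ref{diffusion} applies with one more error $O(r^{-N})$ in (b). As above, $E[|\tilde u_{T_j}|^{\eta L}]\to\infty$.

We have $\log Z_T(u)=\sum_i\{v(\xi_i)-v(\xi_i-\zeta u_i)\}$. For $|u|\leq R$ this is at least $-C_Re^{|\xi|}$, which gives the first part of \eqref{ogi} for every $L_1$. Fix $\epsilon\in(0,1)$. If $\zeta\geq r^{\epsilon-1}$ and $|\xi|\leq\frac12\log r$, then
\[
\sup_{|u|\geq r}\log Z_T(u)\leq C\sqrt r-r^{-N}\cosh(r^\epsilon/\sqrt d-\log r)<-r
\]
for large $r$. The exceptional probability is $O(r^{-(1-\epsilon)L'})$ for every $L'<L$. This gives the second part of \eqref{ogi} for every $L_2<L$.
\qed

\medskip\noindent
{\bf Proof of Theorem \ref{location}.}
The coordinates of the error will be independent, and all but the first will be standard normal. The first has density proportional to
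\[
\sum_{j\geq0}p_j\sqrt{n_j}\,k_j(\sqrt{n_j}(x-10j)),\qquad p_0=n_0=1,\quad p_j=\frac{2^{-j}}{n_j(1+J_j)}\quad(j\geq1).
\]
Here $k_j$ is a probability density with a smooth square root, support in $[-\sqrt{n_j},\sqrt{n_j}]$ and Fisher information $J_j$. The choice of $k_0$ is arbitrary. The normalizing factor lies in $[1/2,1]$. The resulting density is smooth, has all moments, and has Fisher information at most $J_0+1$. Since the supports are far apart, each observation reveals its component.

Suppose that the components $0,\ldots,j-1$ have been chosen. Let $\bar f$ be their normalized mixture and $I$ its Fisher information. Choose $\ell=\ell_j$ so large that $\ell\geq8\sqrt{dn_{j-1}}$, $\sqrt\ell\geq4^jn_{j-1}^{d/2}$ and $\tau=\tau_j:=\ell^{-1/4}\leq1/(20d)$. Define
\[
k_j(-y)\ \propto\ \{1-h_1(y/\ell^2)\}^2\exp\Big(\frac{Iy^2}2-\frac{y^2}{2\ell^2}\Big)\{1+20\tau\sin(y/\ell)\}.
\]
We now choose $n=n_j$.

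Let $A$ be the event that, among $n$ observations, exactly one comes from component $j$ and none from a later component. Since $\sum_{i\geq j}p_i\leq1/n$, we have $P[A]\geq2^{-j}/\{6(1+J_j)\}$, whatever $n$ and the later choices are. Given $A$, write the first coordinate of the exceptional error as $10j+Y/\sqrt n$, where $Y$ has density $k_j$. The other first coordinates $\varepsilon_1,\ldots,\varepsilon_{n-1}$ form a sample from $\bar f$, independent of $Y$. The likelihood of $v=\sqrt n(\theta_1-\theta_1^*)$ is proportional to
\begin{equation}\label{lik}
k_j(Y-v)\prod_{i<n}\bar f(\varepsilon_i-v/\sqrt n).
\end{equation}

The location family of $\bar f$ is differentiable in quadratic mean, and the sample mean provides uniformly consistent tests. So the Bernstein--von Mises theorem \cite[Theorem 10.1]{V} applies. It states that the product in \eqref{lik}, normalized over $|v|<\sqrt n$, is within $o_P(1)$ in total variation of $N(\Delta_n,1/I)$. Here $\Delta_n$ is a function of the $\varepsilon_i$ and converges in law to $N(0,1/I)$.

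Put $b=\ell I(\Delta_n-Y)$. Given $A$, the probability of $\{|Y|\leq1,\ |b|\leq1\}$ has a positive limit. On this event the integral of the bounded function $k_j(Y-\cdot)$ against $N(\Delta_n,1/I)$ is bounded below, uniformly in $n$. Hence the normalized version of \eqref{lik} is within $o_P(1)$ of the law with density proportional to $k_j(Y-v)e^{-I(v-\Delta_n)^2/2}$. Under the latter law, $x=(v-Y)/\ell-b$ has density proportional to
\begin{equation}\label{target}
\{1-h_1((x+b)/\ell)\}^2e^{-x^2/2}\{1+20\tau\sin(x+b)\}.
\end{equation}
Let $E_j$ be the part of $A\cap\{|Y|\leq1,\ |b|\leq1\}$ on which the total variation error is at most $1/\ell$. This event depends only on the errors. For all large $n$, its probability exceeds a positive number determined by the choices already made. Choose $n_j$ so large that $P[E_j]\geq\delta_{n_j}$ and $\sqrt{n_j}\geq j(2\ell^2+1)$. This completes the construction.

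Now \eqref{scales} holds with $T_j=n_j$, and we take the loss \eqref{loss} with $p=0$. Fix $\theta^*\in\Theta$. On $E_j$, \eqref{lik} vanishes unless $|\theta_1-\theta_1^*|\leq1/j$, so the boundary of $\Theta$ does not affect the posterior of $\theta_1$ for large $j$. By \eqref{target}, condition (b) of Lemma \ref{escape} holds with
\[
\lambda=1,\qquad m=\theta_1^*+(Y+\ell b)/\sqrt n,\qquad g(x)=20\sin(x+b),
\]
and error $O(1/\ell)=o(\tau)$. The left side of (a) is $O(1/\ell)$, which suffices by the choice of $\ell$. Condition (c) follows from \eqref{sine} and $\cos b>1/2$. Therefore the second coordinate of $\tilde\theta_{n_j}$ tends to $-1$ uniformly on $E_j$, and the theorem follows.
\qed

\begin{thebibliography}{99}
\bibitem{A} T.~W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, {\it Proc. Amer. Math. Soc.} 6 (1955), 170--176.
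\bibitem{FMP} A. Figalli, F. Maggi and A. Pratelli, A refined Brunn--Minkowski inequality for convex sets, {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009), 2511--2519.
\bibitem{IH} I.~A. Ibragimov and R.~Z. Has'minskii, {\it Statistical Estimation: Asymptotic Theory}, Springer, 1981.
\bibitem{LC} L. Le Cam, {\it Asymptotic Methods in Statistical Decision Theory}, Springer, 1986.
\bibitem{M} B. Maurey, Some deviation inequalities, {\it Geom. Funct. Anal.} 1 (1991), 188--197.
\bibitem{O} T. Ogihara, On asymptotic properties of Bayes type estimators with general loss functions, arXiv:1312.7795 (2013). Labels and theorem numbers refer to this version.
\bibitem{P} A. Pr\'ekopa, On logarithmic concave measures and functions, {\it Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
\bibitem{RLM} R. Requadt, H. Li and A. Munk, Weak convergence of Bayes estimators under general loss functions, arXiv:2510.05645 (2025).
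\bibitem{RS} A. Rossi and P. Salani, Stability for Borell--Brascamp--Lieb inequalities, in {\it Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, Springer, 2017, 339--363.
\bibitem{UY} M. Uchida and N. Yoshida, Quasi likelihood analysis of volatility and nondegeneracy of statistical random field, {\it Stochastic Process. Appl.} 123 (2013), 2851--2876.
\bibitem{V} A.~W. van der Vaart, {\it Asymptotic Statistics}, Cambridge University Press, 1998.
\bibitem{Y11} N. Yoshida, Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations, {\it Ann. Inst. Statist. Math.} 63 (2011), 431--479.
\bibitem{Y21} N. Yoshida, Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field, arXiv:2102.12460 (2021).
\end{thebibliography}
\end{document}
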